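# Latent Geometry from Event Timing Alone: Dynamic Poisson Network Models with Unrestricted Dyad Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relational event streams in which a dyad's log-intensity is a baseline minus a squared distance between moving latent positions. Every dyad is given its own unrestricted baseline, so event totals say nothing about the geometry. We show that event timing nevertheless determines the latent distances themselves, and not merely their changes. The only exceptions form an explicit family of hyperbolic motions. Generically, three instants yield the distances in closed form, while two never suffice. We then find the minimax estimation rate, up to constants, jointly in the network size, the event rate and the amplitude of the motion. At fixed amplitude, the unknown baselines cost nothing in rate, even when most dyads record no event. For small motion, there is a regime in which the map can be learned up to an affine transformation but its distances cannot.

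## 1 Introduction

Latent space models read frequent interaction as proximity [Hoff et al., 2002]. Two actors can also interact often for reasons that have nothing to do with alignment. Countries may share a border or a language, and news sources cover some pairs far more closely than others.

Jian et al. [2026] analyze diplomatic events with independent Poisson processes of log-intensity $\beta_i+\beta_j-\|z_i(t)-z_j(t)\|^2$, extending Rastelli and Corneli [2023]. Their activity parameters are meant to absorb uneven media coverage. Their argument for separating activity from geometry uses a single instant and depends on the baseline being additive. They also observe that dyads with similar totals can have very different histories. This suggests asking whether the histories alone determine the map, once no trust is placed in the totals.

We therefore consider
$$
\log\lambda_{ij}(t)=\gamma_{ij}-\|z_i(t)-z_j(t)\|^2,\qquad 1\le i<j\le n, \tag{1}
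$$
with all $\gamma_{ij}$ unrestricted. Dyad fixed effects have been advocated in international relations [Green et al., 2001] and criticized for erasing everything that is constant in time [Beck and Katz, 2001]. One might expect them to erase the average distance between two nodes. We show that they usually do not, because the configuration has to stay low-dimensional as it moves.

The estimation theory known to us restricts the time-invariant part of the model. MacDonald et al. [2022] and Tian et al. [2024] separate shared from layer-specific latent vectors, and the latter obtain oracle rates. Their shared part has low rank, so each layer can be embedded separately. Under (1), a single instant carries no geometric information. The closest specification is that of Wang et al. [2019], who add low-rank deviations to an unrestricted common matrix and assess recovery by simulation. Gao and Niu [2026] treat a static latent distance as part of a dyad effect to be eliminated. Tabaghi et al. [2020] reconstruct moving points from distances that carry no unknown offsets.

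This paper makes three contributions.

1. **An exact identifiability criterion.** For every $n$ and every latent dimension, we characterize the motions whose distances are identified under (1), with no genericity assumption.
2. **Closed-form recovery.** Intensity ratios at three instants determine a generic configuration explicitly. The method also allows arbitrary time-varying node activities.
3. **Sharp minimax rates.** We prove matching upper and lower bounds, without logarithmic factors. The only assumption on the baselines is a lower bound on the expected counts.

Section 2 sets up the model, Section 3 treats identifiability, and Section 4 treats estimation. Section 5 applies the criterion to the simulation designs of Jian et al., and Section 6 concludes. Proofs are in the appendices.

## 2 A dynamic latent space model with dyad effects

### 2.1 Data structure and notation

For each dyad we observe a set $\mathcal H_{ij}\subset[0,1]$ of $m_{ij}$ event times. The positions $z_i(t)\in\mathbb R^r$ are the rows of $Z(t)$. The dimension $r$ is known, and $r=2$ in Jian et al. The distances $d_{ij}(t)=\|z_i(t)-z_j(t)\|$ are assumed continuous in $t$. Put
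$$
Q=I_n-n^{-1}\mathbf 1\mathbf 1^\top,\qquad X(t)=QZ(t),\qquad D(t)=[d_{ij}(t)^2],
$$
$$
G(t)=X(t)X(t)^\top=-\tfrac12QD(t)Q .
$$
A matrix is *centered* if its columns sum to zero. We write $M^+$ for the Moore–Penrose inverse and $\circ$ for the entrywise product.

### 2.2 Intensity model and timing profile

The $\mathcal H_{ij}$ are independent Poisson processes with intensities (1). Define the *timing profile*
$$
\Theta_Z(t)=\int_0^1D(u)\,du-D(t).
$$
The count $m_{ij}$ is Poisson with mean $\mu_{ij}=\int\lambda_{ij}$, which can take any positive value whatever $Z$ is. Given the counts, the event times are independent with densities
$$
f_{ij}(t)=e^{\Theta_{ij}(t)}\Big/\int_0^1e^{\Theta_{ij}(u)}\,du .
$$
This is the usual conditioning for Poisson fixed effects [Hausman et al., 1984]. All information about $Z$ passes through $\Theta_Z$.

## 3 Identifiability

We call the distances of $Z$ *identified* if every $(Z^*,\gamma^*)$ in dimension $r$ with the same law has the same distances. Equal laws mean equal intensities, and $D\mapsto G$ is linear and injective. Hence identifiability fails exactly when, for some $Z^*$,
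$$
G^*(t)-G(t)=A\ne0\quad\text{for all }t. \tag{2}
$$
Two conditions appear in Sections 3.2 and 3.3.

- **(A1)** $X(t)$ has rank $r$ for every $t$.
- **(A2)** $[X(t_0),X(t_1),X(t_2)]$ has rank $3r$ for some $t_0,t_1,t_2$.

Condition (A2) holds for three generic configurations once $n\ge3r+1$.

### 3.1 The motions that timing cannot resolve

**Theorem 3.1.** *The distances of $Z$ fail to be identified if and only if the following holds. There are $k\in\{1,\dots,r\}$ and fixed centered $U_1,U_2\in\mathbb R^{n\times k}$, with $U_1U_1^\top\ne U_2U_2^\top$, such that for every $t$*
$$
X(t)O(t)=U_1B_1(t)+U_2B_2(t),\qquad B_1(t)^\top B_1(t)-B_2(t)^\top B_2(t)=I_k, \tag{3}
$$
*for some $k\times k$ matrices $B_1(t),B_2(t)$ and some $r\times k$ matrix $O(t)$ with orthonormal columns.*

*In particular, let $r=2$, and suppose the columns of the matrices $X(t)$, $t\in[0,1]$, together span at least five dimensions. Then identifiability fails if and only if*
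$$
X(t)e(t)=a(t)\,u+a(t)^{-1}v \tag{4}
$$
*for fixed nonzero centered vectors $u,v$, unit vectors $e(t)$ and nonzero scalars $a(t)$.*

Thus the only obstruction is that some coordinates, in a possibly rotating frame, are a hyperbolic rotation of two fixed configurations. Taking $v=-u$ in (4) covers a coordinate that is static or is only rescaled over time.

### 3.2 Recovery from three instants

Let $R(t)=Q\,[\log\{\lambda_{ij}(t)/\lambda_{ij}(t_0)\}]\,Q$, where the bracketed matrix has zero diagonal. The baselines cancel in $R(t)$.

**Proposition 3.2.**

*(i) Under (A2) the distances are identified, and for every $t$*
$$
G(t)=\tfrac12R(t)-R(t_1)\{R(t_1)+R(t_2)\}^+R(t_2). \tag{5}
$$

*(ii) The intensities at two instants never determine the distances at those instants.*

Removing an unknown constant matrix by subtraction is familiar from covariance differencing [Paulraj and Kailath, 1986]. Formula (5) shows that two such differences also return the level that subtraction removed.

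### 3.3 Time-varying activity

Jian et al. list time-varying activity and gravity covariates as extensions. Identification survives the former together with arbitrary static dyadic terms. These are the fixed effects of the three-way gravity model [Weidner and Zylkin, 2021].

**Proposition 3.3.** *Let $\log\lambda_{ij}(t)=\gamma_{ij}+\beta_i(t)+\beta_j(t)-d_{ij}(t)^2$, with unknown continuous functions $\beta_i$. Suppose the nodes can be partitioned into three groups, each of which satisfies (A1) and (A2) on its own, with a common triple of instants. Then the distances are identified in this larger model.*

## 4 Estimation

We return to (1). A static configuration is not identified, so the attainable accuracy must depend on how far the nodes move.

### 4.1 The minimax rate

Fix $s\ge1$ and $L,\kappa>0$. For an amplitude $\varepsilon\in(0,1]$, consider trajectories
$$
z_i(t)=x_i+\varepsilon h_i(t),\qquad \|x_i\|\le L,
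$$
where each coordinate of $h_i$ lies in the Hölder ball $C^s(L)$. That is, its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and the last is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

For a triple $\tau=(t_0,t_1,t_2)$ set
$$
F_Z(\tau)=n^{-1/2}\Big[X(t_0),\ \frac{X(t_1)-X(t_0)}\varepsilon,\ \frac{X(t_2)-X(t_0)}\varepsilon\Big]\in\mathbb R^{n\times3r}.
$$
Let $\mathcal Z_\varepsilon$ be the compact class of such trajectories satisfying quantitative forms of (A1) and (A2):

- **(B1)** $\sigma_{\min}(X(t))\ge\kappa\sqrt n$ for every $t$.
- **(B2)** $\sigma_{\min}(F_Z(\tau))\ge\kappa$ for some triple $\tau$, which need not be known.

Let $\mathcal P(\varepsilon,\mu)$ consist of all $(Z,\gamma)$ with $Z\in\mathcal Z_\varepsilon$ and $\min_{i<j}\mu_{ij}\ge\mu$. No upper bound is placed on the $\mu_{ij}$.

We use the distance loss of Jian et al. and an affine counterpart,
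$$
\mathrm{IMSE}_d=\binom n2^{-1}\sum_{i<j}\int_0^1(\hat d_{ij}-d_{ij})^2dt,\qquad
\mathrm{IMSE}_{\rm aff}=\int_0^1\|P_{\hat Z}(t)-P_Z(t)\|_F^2\,dt .
$$
Here $P_Z(t)$ is the orthogonal projection onto the column space of $X(t)$. It records the configuration at time $t$ up to an invertible affine map.

From now on, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $(r,s,L,\kappa)$.

**Theorem 4.1.** *There are $\kappa_0(r,s,L)>0$ and $n_0(r)$ such that the following holds for $\kappa\le\kappa_0$, $n\ge n_0$, $\varepsilon\in(0,1]$ and $\mu>0$. With $N=n\mu\varepsilon^2$,*
$$
\inf_{\hat Z}\sup_{\mathcal P(\varepsilon,\mu)}\mathbb E\,\mathrm{IMSE}_d\asymp
\min\Big\{1,\ \varepsilon^2N^{-\frac{2s}{2s+1}}+\frac1{n\mu\varepsilon^2}+\frac1{n^2\mu\varepsilon^4}\Big\}, \tag{6}
$$
$$
\inf_{\hat Z}\sup_{\mathcal P(\varepsilon,\mu)}\mathbb E\,\mathrm{IMSE}_{\rm aff}\asymp
\min\Big\{1,\ \varepsilon^2N^{-\frac{2s}{2s+1}}+\frac1{n\mu\varepsilon^2}\Big\}. \tag{7}
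$$
*For $N\ge1$, the lower bound of order $\varepsilon^2N^{-2s/(2s+1)}$ already holds in a submodel where all $\gamma_{ij}$ equal one known constant.*

The three terms of (6) are the costs of learning the motion, the static positions and the metric. The last arises because $(x_i,h_i)\mapsto(bx_i,h_i/b)$ changes the timing profile only at order $\varepsilon^2$.

For fixed $\varepsilon$ and $N\ge1$, the rate is $(n\mu)^{-2s/(2s+1)}$, which could not be improved by knowing the baselines. This holds even when $\mu\to0$ and $n\mu\to\infty$, where nuisance parameters can far outnumber events.

For small motion there are two thresholds. The affine shape is uniformly consistently estimable exactly when $n\mu\varepsilon^2\to\infty$. The distances require $n\sqrt\mu\,\varepsilon^2\to\infty$ as well. So when
$$
(n\mu)^{-1}\ll\varepsilon^2\lesssim(n\sqrt\mu)^{-1},
$$
the shape can be learned but the distances cannot. A similar ordering of affine and metric information is known in vision [Koenderink and van Doorn, 1991].

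### 4.2 Stable inversion

For a matrix-valued function $M$ of any shape, and $\phi_u(t)=\mathbb 1\{t\le u\}-u$, define
$$
\|M\|^2=n^{-2}\int_0^1\|M(t)\|_F^2\,dt,\qquad
\|M\|_-^2=n^{-2}\int_0^1\Big\|\int_0^1\phi_u(t)M(t)\,dt\Big\|_F^2du .
$$
The seminorm $\|\cdot\|_-$ is at most $\|\cdot\|$, and it extends to matrix-valued measures.

**Proposition 4.2.** *Let $Z,Z'\in\mathcal Z_\varepsilon$ and $\Delta=\Theta_{Z'}-\Theta_Z$. Let $V\in\mathbb R^{n\times3r}$ be centered with $\|V\|_{\rm op}\le C_0$. Suppose that, for some $\tau$, both $V^\top F_Z(\tau)$ and $V^\top F_{Z'}(\tau)$ have smallest singular value at least $c_0>0$. Then, with constants depending also on $c_0$ and $C_0$,*
$$
\mathrm{IMSE}_d(Z',Z)^{1/2}\lesssim\|\Delta\|+\varepsilon^{-1}\|\Delta V\|_-+\varepsilon^{-2}\|V^\top\Delta V\|_-,
$$
$$
\mathrm{IMSE}_{\rm aff}(Z',Z)^{1/2}\lesssim\|\Delta\|+\varepsilon^{-1}\|\Delta V\|_- .
$$

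The large factors multiply only quantities that have been averaged over time and over nodes. Those can be estimated more accurately than $\Theta_Z$ itself.

### 4.3 A rate-optimal estimator

Both losses are bounded on $\mathcal Z_\varepsilon$, so any fixed element attains the rates when $N<1$. Assume $N\ge1$ and put
$$
\delta=N^{-s/(2s+1)},\qquad\rho=\varepsilon\delta,\qquad\nu=\mu/2 .
$$
Let $\mathcal N\subset\mathcal Z_\varepsilon$ be a smallest set whose profiles approximate every profile in the class to within $\rho$, uniformly in $i,j,t$.

Split the events into two independent halves by fair coin tosses. Within a half, write $\mathcal H_{ij}$ and $m_{ij}$ for its events and counts. Symmetric weights $w_{ij}\in[0,1]$ define
$$
W_{ij}=\frac{w_{ij}m_{ij}}\nu,\qquad W_{ii}=0,\qquad
\bar W=n^{-2}\sum_{i,j}W_{ij},\qquad
\|M\|_W^2=n^{-2}\sum_{i,j}W_{ij}\int M_{ij}^2 .
$$
We choose the weights so that $W$ resembles $J=\mathbf 1\mathbf 1^\top-I_n$. The unavailable choice $w_{ij}=\mu/\mu_{ij}$ shows that good weights exist, so no $\mu_{ij}$ has to be estimated. This reweighting idea comes from semi-random matrix completion [Cheng and Ge, 2018].

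**Algorithm 1.**

1. **Pilot fit.** On the first half, choose $w$ to minimize
$$
\chi=\rho^2\bar W+\max_{Z',Z''\in\mathcal N}\big\{\|\Theta_{Z'}-\Theta_{Z''}\|^2-2\|\Theta_{Z'}-\Theta_{Z''}\|_W^2\big\}.
$$
Let $\tilde Z$ maximize $\ell(Z')=\sum_{i<j}w_{ij}\sum_{t\in\mathcal H_{ij}}\log f'_{ij}(t)$ over $\mathcal N$. Denote its profile and densities by $\tilde\Theta$ and $\tilde f_{ij}$.

2. **Directions.** Take a triple $\tilde\tau$ at which $\tilde Z$ satisfies (B2), and set $V=F_{\tilde Z}(\tilde\tau)$.

3. **One-step correction.** On the second half, choose new weights to minimize
$$
\omega^2=n^{-3}\max_{\|v\|_\infty\le1}\|(W-J)v\|_2^2+\frac{\bar W}{n\mu}.
$$
Define a symmetric matrix of measures $\hat\Theta$, with zero diagonal, by
$$
\int\phi\,d\hat\Theta_{ij}=\int\phi\,\tilde\Theta_{ij}\,dt+\frac{w_{ij}}\nu\sum_{t\in\mathcal H_{ij}}\frac{\phi(t)}{\tilde f_{ij}(t)} .
$$

4. **Inversion.** Let $c_0$ be the constant of Lemma B.2. Over $Z'\in\mathcal Z_\varepsilon$ with $\sigma_{\min}(V^\top F_{Z'}(\tilde\tau))\ge c_0$, let $\hat Z$ minimize
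$$
\Psi(Z')=\|\Theta_{Z'}-\tilde\Theta\|+\varepsilon^{-1}\|(\Theta_{Z'}-\hat\Theta)V\|_-+\varepsilon^{-2}\|V^\top(\Theta_{Z'}-\hat\Theta)V\|_- .
$$
For the affine loss, omit the last term.

## 5 The simulation designs revisited

**Fluid multipolar drift.** In design S1 of Jian et al., the positions of the 48 unanchored nodes at $t=0,\tfrac12,1$ have a nondegenerate joint Gaussian law. Condition (A2) therefore holds almost surely. The geometry remains identified under any dyad-specific reporting rates that are constant in time.

**Bipolar consolidation.** In design S2, two rings contract to centers on the first axis, and the second coordinate of node $i$ is $(1-t)y_i$. Replacing it by $\{(1-t)^2+c\}^{1/2}y_i$, for any $c>0$, adds the constant $c(y_i-y_j)^2$ to each squared distance. Under (1), blocs that collapse completely have the same law as blocs that remain widely spread.

**Uniform motion.** The curvature penalty of Jian et al. shrinks toward $X(t)=X_0+tX_1$. In the plane, such motion is never identified under (1). The static case is immediate. If $X_1\ne0$, replace $X_0$ by $X_0+cX_1S$, where $S$ is a quarter turn. Since $S+S^\top=0$, this changes $G(t)$ by a constant matrix, which is nonzero for large $c$.

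## 6 Conclusion

An additive baseline is not needed to give meaning to a dynamic latent map. Outside the family (3), event timing determines every latent distance. On the classes $\mathcal Z_\varepsilon$, unrestricted dyad effects affect the rate only when the motion is small.

Algorithm 1 establishes the statistical limit. It uses the constants of the class, including $\varepsilon$ and $\mu$, and we do not claim that it is computationally efficient. Adaptive and efficient versions remain open, as do rates for the model of Proposition 3.3.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 3.1

Equip $\mathbb R^k\times\mathbb R^k$ with the form $\|e\|^2-\|e^*\|^2$, whose matrix is $\Sigma=\operatorname{diag}(I_k,-I_k)$. We use two standard facts [Artin, 1957, Chapter III].

- If a subspace has inertia $(p,q,z)$, counting positive, negative and null directions, its orthogonal complement has inertia $(k-p-z,\,k-q-z,\,z)$.
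- A bijective isometry between subspaces extends to the whole space (Witt's theorem).

Note also that $\Gamma^\top\Sigma\Gamma=\Sigma$ is equivalent to $\Gamma\Sigma\Gamma^\top=\Sigma$.

*Sufficiency.* Under (3), the columns of $\binom{B_1(t)}{B_2(t)}$ are orthonormal for the form, and their complement is negative definite. Complete them to a matrix $\Gamma(t)$ preserving $\Sigma$, and write $[Y,Y^*]=[U_1,U_2]\Gamma(t)$. Then $Y=X(t)O(t)$ and
$$
Y^*Y^{*\top}-YY^\top=U_2U_2^\top-U_1U_1^\top .
$$
Replacing the $k$ coordinates $Y$ by $Y^*$, and keeping the other $r-k$, gives (2).

*Necessity.* Assume (2). Let $-A$ have $p$ positive and $q$ negative eigenvalues, and put $k=\max(p,q)\ge1$. Fix $t$. The subspace
$$
\{(X^\top w,X^{*\top}w):w\in\mathbb R^n\}\subset\mathbb R^r\times\mathbb R^r
$$
has inertia $(p,q,z)$ for some $z$. Its complement is $\{(e,e^*):Xe=X^*e^*\}$, with inertia $(r-p-z,\,r-q-z,\,z)$. Hence $k\le r$, and the complement contains a totally isotropic subspace of dimension $z+(r-k-z)=r-k$.

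On that subspace $\|e\|=\|e^*\|$, so it has a basis $(e_l,e_l^*)$ in which both families are orthonormal. Complete each family to an orthonormal basis of $\mathbb R^r$. In these bases, $X$ and $X^*$ share $r-k$ columns. The remaining columns $Y(t)=X(t)O(t)$ and $Y^*(t)$ satisfy $YY^\top-Y^*Y^{*\top}=-A$.

Define $\mathcal T_tw=(Y(t)^\top w,Y^*(t)^\top w)\in\mathbb R^k\times\mathbb R^k$. Its range has inertia $(p,q,z')$ with $\max(p,q)+z'\le k$, so $z'=0$. Therefore $\ker\mathcal T_t=\ker A$ for every $t$, and $\mathcal T_0w\mapsto\mathcal T_tw$ is a well-defined bijective isometry between the ranges. By Witt's theorem,
$$
[Y(t),Y^*(t)]=[Y(0),Y^*(0)]\,\Gamma(t)
$$
for some $\Gamma(t)$ preserving $\Sigma$. The first $k$ columns give (3), with $U_1=Y(0)$ and $U_2=Y^*(0)$.

*The planar case.* If $k=r=2$, all columns of all $X(t)$ lie in the span of $[U_1,U_2]$, which has dimension at most four. So $k=1$. The solutions of $B_1^2-B_2^2=1$ are $B_1=(a+a^{-1})/2$ and $B_2=(a-a^{-1})/2$ with $a\ne0$. With $U_1=u+v$ and $U_2=u-v$, equation (3) becomes (4). Finally, $U_1U_1^\top-U_2U_2^\top=2(uv^\top+vu^\top)$ is nonzero exactly when $u$ and $v$ both are. ∎

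### A.2 Proof of Proposition 3.2

(i) We have $R(t)=2\{G(t)-G(t_0)\}$. With $\mathbb X=[X(t_0),X(t_1),X(t_2)]$,
$$
R(t_1)=2\mathbb X\operatorname{diag}(-I,I,0)\mathbb X^\top,\qquad
R(t_2)=2\mathbb X\operatorname{diag}(-I,0,I)\mathbb X^\top .
$$
Since $\mathbb X$ has full column rank,
$$
\{R(t_1)+R(t_2)\}^+=\tfrac12(\mathbb X^+)^\top\operatorname{diag}(-\tfrac12I,I,I)\,\mathbb X^+ .
$$
Multiplying gives $R(t_1)\{R(t_1)+R(t_2)\}^+R(t_2)=-G(t_0)$, which proves (5).

Any $Z^*$ with the same intensities has the same $R$. As $R(t_1)+R(t_2)$ has rank $3r$, it also satisfies (A2), and (5) gives $G^*=G$.

(ii) Write $X_a=X(t_a)$ and set
$$
X_0^*=X_0\cosh\theta+X_1\sinh\theta,\qquad X_1^*=X_0\sinh\theta+X_1\cosh\theta .
$$
The difference of the two Gram matrices does not depend on $\theta$, so a change of $\gamma$ restores both sets of intensities. Unless $X_0=X_1=0$, the matrix $X_0^*$ is unbounded in $\theta$. If $X_0=X_1=0$, replace both by a common nonzero centered configuration. ∎

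### A.3 Proof of Proposition 3.3

For a union $S$ of groups, let $X_S(t)$ be its positions centered at their own mean. Such unions inherit (A1) and (A2). For disjoint unions $S,S'$, put $C_{SS'}(t)=X_S(t)X_{S'}(t)^\top$.

Centering the rows and columns of the $S\times S'$ block of log-intensity ratios removes the activities and leaves $2\{C_{SS'}(t)-C_{SS'}(t_0)\}$. The computation in A.2 applies with different full-rank factors on the two sides. It shows that every competing parameter has the same $C_{SS'}(t)$. This matrix has rank $r$, so the competitor's $X_S(t)$ and $X_{S'}(t)$ also have rank $r$.

Label the groups $1,2,3$ in any order and let $S$ be the union of the first two. For both the true and the competing parameter,
$$
X_3X_3^\top=C_{31}C_{21}^+C_{23},\qquad
X_SX_S^\top=C_{S3}(X_3X_3^\top)^+C_{3S}.
$$
So all distances within $S$ agree. Every dyad lies in such a union. ∎

## Appendix B. Proofs for Section 4

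The entry $-\Theta_{ij}$ is obtained by subtracting the time average from
$$
2\varepsilon(x_i-x_j)^\top\{h_i(t)-h_j(t)\}+\varepsilon^2\|h_i(t)-h_j(t)\|^2 . \tag{8}
$$
So on $\mathcal Z_\varepsilon$ it is bounded by $C\varepsilon$ and is $C\varepsilon$-Lipschitz, and $c\le f_{ij}\le C$.

### B.1 Proof of Proposition 4.2

Let $A=\int(G'-G)\,dt$, so that
$$
G'(t)-G(t)=A+\tfrac12Q\Delta(t)Q . \tag{9}
$$

*An exact formula for $A$.* Write $F=F_Z(\tau)=[F_0,F_1,F_2]$ and $Y_a=n^{-1/2}X(t_a)$. Then $Y_0=F_0$, and $Y_a=F_0+\varepsilon F_a$ for $a=1,2$. The matrix $S=(V^\top F)^{-1}V^\top$ is a left inverse of $F$. Call its row blocks $S_0,S_1,S_2$, and define
$$
\Pi_0=Y_0\{S_0-\varepsilon^{-1}(S_1+S_2)\},\qquad
\Pi_1=\varepsilon^{-1}Y_1S_1,\qquad
\Pi_2=\varepsilon^{-1}Y_2S_2,\qquad
\Pi_3=I_n-FS .
$$
These sum to $I_n$, and $\Pi_aY_k=0$ whenever $k\in\{0,1,2\}$ differs from $a$. Define $\Pi_b'$ in the same way from $Z'$.

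For each $a,b\in\{0,1,2,3\}$, choose $k(a,b)\in\{0,1,2\}\setminus\{a,b\}$. This is where three instants are needed. For this $k$ we have $\Pi_aG(t_k)=0$ and $G'(t_k)\Pi_b'^\top=0$. By (9),
$$
A=\sum_{a,b}\Pi_aA\Pi_b'^\top=-\frac12\sum_{a,b}\Pi_aQ\,\Delta(t_{k(a,b)})\,Q\Pi_b'^\top . \tag{10}
$$

*Averaging over triples.* Move the instants to $t_a(u)=t_a+u$ if $t_a\le\frac12$, and to $t_a-u$ otherwise. The matrices $F_Z$ and $F_{Z'}$ are bounded and $C$-Lipschitz in the triple, in operator norm. So there is a constant $\eta\in(0,\frac12]$ such that both smallest singular values stay above $c_0/2$ for $u\in[0,\eta]$. Formula (10) holds for each such $u$.

Call a matrix function of $u$ *regular* if its operator norm and Lipschitz constant are at most $C$. Then $\Pi_3$ is regular. For $a\le2$, we have $\Pi_aQ=\varepsilon^{-1}B_aV^\top$ with $B_a$ regular, since $V$ is centered. The same holds for the $\Pi_b'$.

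Let $\psi$ be a fixed Lipschitz probability density on $[0,\eta]$ vanishing at both ends. If $\int M=0$, then $u\mapsto\int\phi_uM$ is an antiderivative of $M$. Integration by parts therefore gives, for regular $B$ and $B'$,
$$
n^{-1}\Big\|\int_0^\eta\psi(u)B(u)M(t_k(u))B'(u)\,du\Big\|_F\lesssim\|M\|_- . \tag{11}
$$
Average (10) against $\psi$ and apply (11) to each term. Since $\Delta$ is symmetric,
$$
n^{-1}\|A\|_F\lesssim\|\Delta\|_-+\varepsilon^{-1}\|\Delta V\|_-+\varepsilon^{-2}\|V^\top\Delta V\|_- . \tag{12}
$$

*Distances.* Lemma 5.4 of Tu et al. [2016] states that, for $X,X'\in\mathbb R^{n\times r}$,
$$
\min_{O\in O(r)}\|X'-XO\|_F^2\le\frac{\|X'X'^\top-XX^\top\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(X)^2}.
$$
Also $\sum_{i<j}(d'_{ij}-d_{ij})^2\le n\|X'-XO\|_F^2$. With (B1), these give $\mathrm{IMSE}_d\lesssim\|G'-G\|^2$. The first claim now follows from (9) and (12).

*Affine shape.* Fix $t$ and let $P^\perp=I-P_Z(t)$. Since $P^\perp X(t)=0$, the function
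$$
\varepsilon^{-1}P^\perp Y_a=(\varepsilon\sqrt n)^{-1}P^\perp\{X(t_a(u))-X(t)\}
$$
is regular. Hence every $P^\perp\Pi_a$ is regular. Multiplying (10) by $P^\perp$ before averaging gives
$$
n^{-1}\|P^\perp A\|_F\lesssim\|\Delta\|_-+\varepsilon^{-1}\|\Delta V\|_- .
$$
By (B1),
$$
\|P_{Z'}(t)-P_Z(t)\|_F=\sqrt2\,\|P^\perp P_{Z'}(t)\|_F\lesssim n^{-1}\|P^\perp G'(t)\|_F .
$$
As $P^\perp G(t)=0$, the second claim follows from (9). ∎

### B.2 Proof of the upper bounds in Theorem 4.1

Fix $(Z,\gamma)\in\mathcal P(\varepsilon,\mu)$ with $N\ge1$. Write $\Theta=\Theta_Z$ and $\tilde\rho=\|\tilde\Theta-\Theta\|$.

In either half, $m_{ij}$ is Poisson with mean $\nu_{ij}=\mu_{ij}/2\ge\nu$. The *oracle weights* $w_{ij}=\nu/\nu_{ij}$ are admissible and give $W_{ij}=m_{ij}/\nu_{ij}$. The minimized values of $\chi$ and $\omega$ are nonnegative and at most their oracle values.

**Lemma B.1.** $\mathbb E\tilde\rho^4\lesssim\rho^4$.

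*Proof.* By (8), changing all $x_i$ and $h_i$ uniformly by $c\delta$ changes the profile by at most $\rho$. The ball $C^s(L)$ has sup-norm entropy $O(\delta^{-1/s})$ at scale $c\delta$ [van der Vaart and Wellner, 1996, Theorem 2.7.1]. Hence
$$
\log|\mathcal N|\lesssim n\delta^{-1/s}=n^2\mu\rho^2,\qquad n^2\mu\rho^2\ge1 . \tag{13}
$$

We first bound $\chi$ at the oracle weights. For a pair in $\mathcal N$, let $M=\Theta_{Z'}-\Theta_{Z''}$ and $q_{ij}=\int M_{ij}^2\le C$. Take $\theta=\nu/C$. The inequality $e^{-y}-1\le-y/2$ on $[0,1]$ gives $\mathbb Ee^{-\theta W_{ij}q_{ij}}\le e^{-\theta q_{ij}/2}$. Therefore
$$
\mathbb P(\|M\|^2-2\|M\|_W^2>y)\le e^{-cn^2\mu y}.
$$
Also $\mathbb E\bar W^2\le1+C/(n^2\mu)\lesssim1$. A union bound and (13) yield $\mathbb E\chi^2\lesssim\rho^4$.

Now condition on the counts and use the chosen weights. Let $Z^\circ\in\mathcal N$ approximate $Z$, and let $Z'\in\mathcal N$. For one dyad, put $H^2=\int(\sqrt{f'}-\sqrt{f^\circ})^2$. Since $|f-f^\circ|\lesssim\rho$,
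$$
\int f\sqrt{f'/f^\circ}
=1-\tfrac12H^2+\int(f-f^\circ)\big(\sqrt{f'/f^\circ}-1\big)
\le1-\tfrac14H^2+C\rho^2 .
$$
The densities are bounded above and below, and profiles are centered log-densities. So $H^2\gtrsim\int(\Theta'_{ij}-\Theta^\circ_{ij})^2$.

Apply Markov's inequality to $e^{\{\ell(Z')-\ell(Z^\circ)\}/2}$, and Jensen's inequality to the powers $w_{ij}\le1$. With the definition of $\chi$, this gives
$$
\begin{aligned}
\mathbb P\{\ell(Z')\ge\ell(Z^\circ)\mid m\}
&\le\exp\{n^2\mu(-c\|\Theta'-\Theta^\circ\|_W^2+C\rho^2\bar W)\}\\
&\le\exp\{n^2\mu(-c'\|\Theta'-\Theta^\circ\|^2+C'\chi)\}.
\end{aligned}
$$
By a union bound and (13), $\|\tilde\Theta-\Theta^\circ\|^2$ exceeds $C\{\chi+(1+y)\rho^2\}$ with conditional probability at most $e^{-y}$. Integrating, and using $\|\Theta^\circ-\Theta\|\le\rho$, proves the lemma. ∎

**Lemma B.2.** *There are constants $c_0\in(0,\kappa^2]$ and $c_1>0$ such that $\tilde\rho\le c_1\varepsilon$ implies $\sigma_{\min}(V^\top F_Z(\tilde\tau))\ge c_0$.*

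The bound $c_0\le\kappa^2$ also ensures that $\tilde Z$ is always feasible in Step 4.

*Proof.* The function $t\mapsto(n\varepsilon)^{-1}\|\tilde\Theta(t)-\Theta(t)\|_F$ is $C$-Lipschitz and has $L^2$ norm at most $c_1$. For $c_1\le1$, its supremum is therefore at most $Cc_1^{2/3}$.

Let $F=F_Z(\tilde\tau)$. For $a=1,2$,
$$
\frac{G(\tilde t_a)-G(\tilde t_0)}{n\varepsilon}=F_0F_a^\top+F_aF_0^\top+\varepsilon F_aF_a^\top=FT_aF^\top .
$$
Here $T_a$ sends $b=(b_0,b_1,b_2)$ to the vector with $b_a$ in block $0$, with $b_0+\varepsilon b_a$ in block $a$, and with zero in the remaining block. The same identity holds for $\tilde Z$ and $V$. So by (9),
$$
\|VT_aV^\top-FT_aF^\top\|_{\rm op}\lesssim c_1^{2/3}.
$$
Since $\varepsilon\le1$, we have $\|b\|\lesssim\|T_1b\|+\|T_2b\|$. Apply this to $b=V^\top Vy$ for a unit vector $y$:
$$
\kappa^3\lesssim\sum_{a=1,2}\|VT_aV^\top Vy\|\lesssim\|F^\top Vy\|+c_1^{2/3}.
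$$
Taking $c_1$ small proves the lemma. ∎

**Lemma B.3.** $\mathbb E\omega^2\lesssim1/(n\mu)$.

*Proof.* Use the oracle weights, for which $\mathbb E\bar W\le1$. It suffices to treat the upper triangular part of $W-J$, since the lower part is handled in the same way. The maximum is attained at some $v\in\{\pm1\}^n$.

For fixed $v$, the variables $\xi_i(v)=n^{-1}\sum_{j>i}(W_{ij}-1)v_j$ are independent. The Poisson moment generating function gives
$$
\log\mathbb Ee^{\theta\xi_i(v)}\le\theta^2/(n\nu)\qquad\text{for }|\theta|\le n\nu .
$$
Thus $\mathbb P(|\xi_i(v)|>y)\le2e^{-2n\nu y^2/9}$ for $0\le y\le3$. It follows that $\mathbb E\exp[cn\nu\min\{\xi_i(v)^2,9\}]\le2$ for a small $c$. Multiplying over $i$, summing over the $2^n$ sign vectors and applying Jensen's inequality gives
$$
\mathbb E\max_v\sum_i\min\{\xi_i(v)^2,9\}\lesssim1/\nu .
$$

For the large values, let $s_i=n^{-1}\sum_{j>i}W_{ij}$. It has mean at most $1$ and variance at most $1/(n\nu)$. If $|\xi_i(v)|>3$, then $s_i>2$, and so $|\xi_i(v)|\le s_i+1\le3(s_i-\mathbb Es_i)$. This bound does not involve $v$, so these terms contribute at most $9/\nu$ in expectation. Dividing by $n$ proves the lemma. ∎

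**Lemma B.4.** *Let $\mathbb E'$ denote expectation given the first half and the counts of the second half. Then*
$$
\mathbb E'\|(\hat\Theta-\Theta)V\|_-^2\lesssim\omega^2+\varepsilon^2\tilde\rho^2,\qquad
\mathbb E'\|V^\top(\hat\Theta-\Theta)V\|_-^2\lesssim\varepsilon^2\omega^2+\tilde\rho^4+\omega^2/n .
$$

*Proof.* Put $\Delta=\Theta-\tilde\Theta$ and $q_{ij}=\int\Delta_{ij}^2$. Then $\log(f_{ij}/\tilde f_{ij})=\Delta_{ij}+b_{ij}$ for a constant with $|b_{ij}|\lesssim q_{ij}^{1/2}$. Since $\int\phi_u=0$, a Taylor expansion gives
$$
\int\phi_uf_{ij}/\tilde f_{ij}=\int\phi_u\Delta_{ij}+O(q_{ij}).
$$
Consequently, for each $u$,
$$
\int\phi_u\,d\hat\Theta-\int\phi_u\Theta\,dt=(W-J)\circ\int\phi_u\Delta\,dt+E+\Xi . \tag{14}
$$
Here $|E_{ij}|\lesssim W_{ij}q_{ij}$. The entries $\Xi_{ij}$, $i<j$, are conditionally independent and centered, with variance at most $Cw_{ij}^2m_{ij}/\nu^2\lesssim W_{ij}/\mu$.

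The columns of $\sqrt n\,V$ have bounded entries and are fixed under $\mathbb E'$. It therefore suffices to bound
$$
\alpha_1(M)=n^{-3/2}\|Mv\|_2,\qquad\alpha_2(M)=n^{-2}|v'^\top Mv|
$$
for each term $M$ of (14), uniformly in $u$ and in fixed $v,v'\in[-1,1]^n$. Note that $\alpha_2\le\alpha_1$.

*First term.* Let $\|M\|_\pi$ be the infimum of $\sum_l\|a_l\|_\infty\|b_l\|_\infty$ over decompositions $M=\sum_la_lb_l^\top$. This norm is submultiplicative for $\circ$. Expanding (8) gives $\|\Delta(t)\|_\pi\lesssim\varepsilon$, and hence $\|q\|_\pi\lesssim\varepsilon^2$.

The identity $\{(W-J)\circ ab^\top\}v=a\circ\{(W-J)(b\circ v)\}$ implies
$$
\alpha_1\big((W-J)\circ M\big)\le\omega\|M\|_\pi . \tag{15}
$$
So the first term of (14) contributes $O(\varepsilon\omega)$ to both $\alpha_1$ and $\alpha_2$.

*Second term.* Entrywise, $|Ev|\lesssim(W\circ q)\mathbf 1$, and $W\circ q=q+(W-J)\circ q$. We have $q_{ij}\lesssim\varepsilon^2$ and $n^{-2}\sum q_{ij}=\tilde\rho^2$. With (15), this gives
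$$
\alpha_1(E)\lesssim\varepsilon\tilde\rho+\varepsilon^2\omega,\qquad
\alpha_2(E)\lesssim\tilde\rho^2+\varepsilon^2\omega .
$$

*Third term.* Summing variances,
$$
\mathbb E'\alpha_1(\Xi)^2\lesssim\frac{\bar W}{n\mu}\le\omega^2,\qquad
\mathbb E'\alpha_2(\Xi)^2\lesssim\frac{\bar W}{n^2\mu}\le\frac{\omega^2}n .
$$
Combining the three terms and integrating over $u$ proves the lemma. ∎

*Completion of the proof.* By Lemma B.1 and $s\ge1$,
$$
\mathbb P(\tilde\rho>c_1\varepsilon)\lesssim\delta^4\le1/N,
$$
and the losses are bounded on this event.

On the complementary event, Lemma B.2 makes $Z$ feasible in Step 4, so $\Psi(\hat Z)\le\Psi(Z)$. Proposition 4.2 and the triangle inequality then give $\mathrm{IMSE}_d\lesssim\Psi(Z)^2$. By Lemmas B.1, B.3 and B.4,
$$
\mathbb E\Psi(Z)^2\lesssim\rho^2+\Big(\frac1N+\rho^2\Big)+\Big(\frac1N+\delta^4+\frac1{n^2\mu\varepsilon^4}\Big).
$$
This is the upper bound in (6). For the affine loss the last bracket is absent, which gives (7). ∎

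### B.3 Proof of the lower bounds in Theorem 4.1

*A reference frame.* Let $l=L/4$, and let $e_1,\dots,e_r$ be the coordinate vectors. Form $3r+1$ groups of $\lfloor n/(6r+2)\rfloor$ nodes each, following the paths
$$
0,\qquad le_a,\qquad\varepsilon lt\,e_a,\qquad\varepsilon lt^2e_a\qquad(a=1,\dots,r).
$$
At $\tau=(0,\frac12,1)$, the corresponding rows of $\sqrt nF_Z(\tau)$ before centering are
$$
0,\qquad l(e_a,0,0),\qquad l(0,e_a/2,e_a),\qquad l(0,e_a/4,e_a).
$$
They form an affine basis of $\mathbb R^{3r}$, and the static groups form an affine basis of $\mathbb R^r$. Since $\|Qy\|^2=n^{-1}\sum_{i<j}(y_i-y_j)^2$, conditions (B1) and (B2) hold for small $\kappa_0$, whatever the other nodes do.

At least $n/2$ nodes remain. Place them at $g_i(t)e_1$ with $0\le g_i\le l$. Any two such configurations satisfy
$$
\min(\mathrm{IMSE}_d,\mathrm{IMSE}_{\rm aff})\gtrsim n^{-1}\sum_i\int(g_i-g_i')^2 . \tag{16}
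$$
For $\mathrm{IMSE}_d$, this follows from the distances to the group at the origin.

For $\mathrm{IMSE}_{\rm aff}$, fix $t$ and let $y,y'$ be the first columns of $Z,Z'$. Write
$$
e=(I-P_Z)Qy'=y'-Z\beta-\alpha\mathbf 1 .
$$
Then $\|e\|\lesssim\sqrt n\,\|P_{Z'}-P_Z\|_F$. Evaluating $e$ on the static groups gives $|\alpha|+\|\beta-e_1\|\lesssim\|e\|/\sqrt n$. Hence $\|y'-y\|\lesssim\|e\|$, which proves (16).

*Testing bounds.* Choose $\gamma$ so that every $\mu_{ij}=\mu$. Because profiles are bounded, the Kullback–Leibler divergence between two such laws satisfies
$$
\mathrm{KL}=\mu\sum_{i<j}\mathrm{KL}(f_{ij},f'_{ij})\lesssim n^2\mu\|\Theta-\Theta'\|^2 . \tag{17}
$$
Both losses are squares of pseudometrics, so we may use the following form of Fano's method [Tsybakov, 2009, Lemma 2.9 and Theorem 2.5]. Suppose hypotheses indexed by $\{0,1\}^M$, with $M\ge8$, have pairwise divergences at most a sufficiently small absolute multiple of $M$. Suppose also that the loss between any two at Hamming distance at least $M/8$ is at least $\Lambda$. Then the minimax risk is at least $c\Lambda$.

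*Motion.* Let $N\ge1$ and $K=\lceil N^{1/(2s+1)}\rceil$. Take a nonzero smooth bump $\psi\ge0$ supported in $(0,1)$, and set
$$
g_i(t)=c_2\varepsilon K^{-s}\sum_{k=1}^K\zeta_{ik}\,\psi(Kt-k+1),\qquad\zeta_{ik}\in\{0,1\}.
$$
For small $c_2$ these configurations lie in $\mathcal Z_\varepsilon$. Here $M\asymp nK$, and by (17) the divergences are at most $Cc_2^2nNK^{-2s}\le Cc_2^2nK$. By (16), both risks are at least
$$
c\varepsilon^2K^{-2s}\asymp\varepsilon^2N^{-2s/(2s+1)}.
$$
Suppose instead that every $\gamma_{ij}$ equals the known value $\log\mu+C$. Then the intensities are of order $\mu$ and their logarithms differ by $O(c_2\varepsilon K^{-s})$. The same divergence bound holds, which proves the last sentence of the theorem.

*Static positions.* For any $N>0$, let $g_i\equiv\eta\zeta_i$, where $\zeta_i\in\{0,1\}$ and $\eta=c_2\min(1,N^{-1/2})$. By (8), the profiles differ by $O(\varepsilon\eta)$. The divergences are therefore at most $Cc_2^2n$, while $M\asymp n$. Both risks are at least $c\min(1,1/N)$.

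*Metric.* Take $g_i\equiv0$, and write $z_i=x_i+\varepsilon h_i$ with $h_i(0)=0$. Compare this configuration with
$$
z_i'=bx_i+\varepsilon h_i/b,\qquad b=1+c_2\min\{1,(n^2\mu\varepsilon^4)^{-1/2}\}\le2 .
$$
After halving $\kappa_0$, both lie in $\mathcal Z_\varepsilon$. The first term of (8) is unchanged, so the profiles differ by $O(\varepsilon^2(b-1))$. By (17), the divergence is at most $Cc_2^2$.

The distance between the groups at $0$ and $le_1$ changes by $l(b-1)$. Le Cam's two-point bound [Tsybakov, 2009, Theorem 2.2] gives a distance risk of at least $c\min\{1,(n^2\mu\varepsilon^4)^{-1}\}$.

Taking the largest of the applicable bounds for each loss proves the lower bounds in (6) and (7). ∎
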